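\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ravg}{\rho_{\mathrm{avg}}}
\newcommand{\Dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\Dchi}{\mathrm{D}_{\chi^2}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Sw}{\mathsf{S}}
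\newcommand{\Gen}{\mathsf{G}}

\title{Non-iid hypothesis testing: from independent to entangled sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantum state certification when the $T$ available systems are neither identical \emph{nor independent}. The task is to decide whether the average $\ravg$ of their marginals equals a known $d$-dimensional state $\sigma$ or is $\eps$-far from it in trace distance. De Palma, Fanizza, Mowry, and O'Donnell (2025) showed that $T\gg d/\eps^2$ suffices for product states. They asked what happens under correlations, and in particular how many systems may be exempted from the product assumption.

We give one measurement with an error bound for every joint state. If the input is within Wasserstein distance $m$ of a state in which a typical system depends on at most $k$ systems, then
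\[
T=\Theta\Bigl(\frac{kd}{\eps^2}+\Bigl(\frac{md}{\eps^2}\Bigr)^{2/3}+\frac m\eps\Bigr)
\]
systems suffice for every $\sigma$ and are necessary for the maximally mixed state. Thus the iid rate survives $O(\sqrt d/\eps)$ arbitrary systems at unknown locations, and no more. We also improve their Bures $\chi^2$ bound $d/\theta+\sqrt{d/(\theta\lambda_{\min}(\sigma))}$ to $d/\theta+\sqrt{\Tr[\sigma^{-1}]/\theta}$, extend it to $k$-dependent states at the price of a factor $k$, and prove the result optimal for every full-rank $\sigma$. Our main tool compares an arbitrary state with $\ravg^{\otimes T}$ on permutation-invariant observables with small second differences.
\end{abstract}

\section{Introduction}

In \emph{quantum state certification}, a device is supposed to emit a known $d$-dimensional state $\sigma$, and we must check this from as few outputs as possible. If the outputs are independent copies of one state $\rho$, then $\Theta(d/\eps^2)$ of them are necessary and sufficient, for worst-case $\sigma$, to tell $\rho=\sigma$ from $\Dtr(\rho,\sigma)>\eps$ \cite{OW15,BOW19}.

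\paragraph{Correlated sources.}
A device that needs certifying may well violate the iid assumption too. Its calibration can drift, neighboring emitters can interact, and a fault can entangle a group of outputs with everything else. We therefore let the input be a state $\varrho$ on $(\C^d)^{\otimes T}$, of which we get one copy. Writing $\rho_1,\dots,\rho_T$ for its marginals, we wish to test
\[
\ravg=\frac1T\sum_{t=1}^T\rho_t .
\]

\paragraph{More on the model.}
Any guarantee must depend on how correlated $\varrho$ is. For example, the state $\frac1d\sum_x|x\rangle\langle x|^{\otimes T}$ has $\ravg=\Id/d$, yet it is a mixture of iid states that a test for $\Id/d$ must reject. So the question is how many extra systems a given amount of correlation costs. Our algorithms are never told which systems are correlated with which.

\paragraph{Prior work in the independent case.}
Building on a classical model of Garg, Pabbaraju, Shiragur, and Valiant \cite{GPSV23}, De Palma, Fanizza, Mowry, and O'Donnell proved the following.\footnote{``Whp'' means with probability at least $.99$. The condition $T\gg f$ means that $T\ge Kf$ for a sufficiently large universal constant $K$.}

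\begin{theorem}\label{thm:prior}
(\cite{DFMO25}.) Let $\sigma$ have least eigenvalue $\gamma$, and suppose $\varrho$ is a product state. One can distinguish (whp) $\Dchi(\ravg\|\sigma)\le.99\theta$ from $\Dchi(\ravg\|\sigma)>\theta$ when $T\gg d/\theta+\sqrt{d/(\theta\gamma)}$. One can distinguish (whp) $\ravg=\sigma$ from $\Dtr(\ravg,\sigma)>\eps$ when $T\gg d/\eps^2$.
\end{theorem}

Here $\Dchi$ is the Bures $\chi^2$-divergence. That paper leaves correlated inputs as an open direction. It singles out inputs that are product apart from some subset of the systems, and asks how large the subset may be.

\section{Our results and methods}

We strengthen both statements in Theorem~\ref{thm:prior}, and prove matching lower bounds. We start with the $\chi^2$ statement, whose proof is short and does not need our main construction.

Write $\varrho_U$ for the marginal on $U\subseteq[T]$. Call $\varrho$ \emph{$k$-dependent} if there is a graph on $[T]$, of maximum degree at most $k-1$, such that $\varrho_{U\cup V}=\varrho_U\otimes\varrho_V$ whenever $U,V$ are disjoint and joined by no edge. Product states are the case $k=1$. Other examples are products of entangled blocks of size at most $k$, and outputs of shallow circuits on product inputs.

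\begin{theorem}\label{thm:chi}
(In Sections~\ref{sec:chi} and~\ref{sec:blocks}.) Fix a full-rank $\sigma$ and $\theta>0$. There is an algorithm that, on $k$-dependent inputs, distinguishes (whp) $\Dchi(\ravg\|\sigma)\le.99\theta$ from $\Dchi(\ravg\|\sigma)>\theta$, provided
\[
T\gg k\Biggl(\frac d\theta+\sqrt{\frac{\Tr[\sigma^{-1}]}{\theta}}\Biggr).
\]
For \emph{every} full-rank $\sigma$ with $d\ge2$, every $k$, and every $\theta\le10^{-3}$, this is necessary up to a universal constant.
\end{theorem}

Since $\Tr[\sigma^{-1}]\le d/\gamma$, this improves Theorem~\ref{thm:prior} already for product states. The saving is of order $\sqrt d$ when one eigenvalue is below $\theta/d^2$ and the others are about $1/d$.

\subsection{Warmup: an exceptional subset}

Say that $\varrho$ is \emph{product outside $m$ systems} if tracing out some set $S$ with $|S|\le m$ leaves a product state. The set is unknown, and its systems may be entangled with each other and with the rest.

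\begin{theorem}\label{thm:subset}
(In Sections~\ref{sec:general} and~\ref{sec:subset}.) For every $\sigma$, there is an algorithm that, on inputs that are product outside $m$ systems, distinguishes (whp) $\ravg=\sigma$ from $\Dtr(\ravg,\sigma)>\eps$, provided
\[
T\gg\frac d{\eps^2}+\Bigl(\frac{md}{\eps^2}\Bigr)^{2/3}+\frac m\eps .
\]
For $\sigma=\Id/d$, $d\ge2$, and $\eps$ at most a universal constant $\eps_0$, this is necessary up to a universal constant.
\end{theorem}

So the iid rate $O(d/\eps^2)$ is achievable if and only if $m=O(\sqrt d/\eps)$.

\subsection{Our most general result}

The upper bound in Theorem~\ref{thm:subset} is a special case of a result that assumes no exact independence. Say that an observable \emph{ignores} system $t$ if it acts there as the identity, and put
\[
\partial_tA=2\min\{\|A-B\|: B\text{ is an observable ignoring }t\}.
\]
The quantum Wasserstein distance of De Palma, Marvian, Trevisan, and Lloyd \cite{DMTL21} is, in its dual form,
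\[
W_1(\varrho,\omega)=\sup\{\Tr[A(\varrho-\omega)]:\ \partial_sA\le1\text{ for all }s\}.
\]
Roughly, it counts the systems one must alter to turn $\varrho$ into $\omega$. In the same spirit, we count the \emph{other} systems one must alter to decouple system $t$.

\begin{definition}
Write $\varrho_{-t}=\Tr_t\varrho$, and let
\[
\kappa_t(\varrho)=\sup\{\Tr[A(\varrho-\rho_t\otimes\varrho_{-t})]:\ \partial_sA\le1\text{ for all }s\ne t\},
\qquad \kappa(\varrho)=1+\frac1T\sum_t\kappa_t(\varrho).
\]
For real $k\ge1$ and $m\ge0$, we call $\varrho$ a \emph{$(k,m)$-source} if $W_1(\varrho,\omega)\le m$ for some state $\omega$ with $\kappa(\omega)\le k$.
\end{definition}

Every state is a $(k,m)$-source for some parameters. Lemma~\ref{lem:examples} gives the following examples.
\begin{itemize}
\item A $k$-dependent state is a $(2k-1,0)$-source.
\item A state that is product outside $m$ systems is a $(1,2m)$-source.
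\item Suppose the systems lie on a lattice of fixed dimension $\nu$, and $\|\varrho_{\{t\}\cup U}-\rho_t\otimes\varrho_U\|_1=O(e^{-r/\xi})$ when $U$ is the set of sites at distance at least $r$ from $t$. For $\xi\ge1$, this is an $(O(\xi^\nu),0)$-source.
\end{itemize}

\begin{theorem}[Main theorem]\label{thm:main}
(In Sections~\ref{sec:general} and~\ref{sec:lower}.) For every $\sigma,\eps,T$ there is one two-outcome measurement with the following guarantee, for all $k\ge1$ and $m\ge0$. On any $(k,m)$-source, it distinguishes $\Dtr(\ravg,\sigma)\le m/T$ from $\Dtr(\ravg,\sigma)>\eps$ with error probability
\begin{equation}\label{eq:error}
O\Bigl(\frac{kd}{T\eps^2}+\frac{md}{T^{3/2}\eps^2}+\frac m{T\eps}\Bigr).
\end{equation}
In particular it succeeds whp provided
\[
T\gg\frac{kd}{\eps^2}+\Bigl(\frac{md}{\eps^2}\Bigr)^{2/3}+\frac m\eps .
\]
For $\sigma=\Id/d$, $d\ge2$, $\eps\le\eps_0$, and all $k,m$, this is necessary up to a universal constant. This remains so if $k,m$ are known and the first case is narrowed to $\ravg=\sigma$.
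\end{theorem}

The trace-distance statement of Theorem~\ref{thm:prior} is the case $k=1$, $m=0$. Note that the costs of $k$ and $m$ add. The same measurement is also optimal when correlation is measured by relative entropy.

\begin{corollary}\label{cor:entropy}
(In Section~\ref{sec:entropy}.) Let $d\ge2$ and $\eps\le\eps_0$. For inputs with total correlation $D(\varrho\|\rho_1\otimes\cdots\otimes\rho_T)\le I$, the number of systems needed to certify a worst-case $\sigma$ is $\Theta\bigl((d\sqrt{1+I}+I)/\eps^2\bigr)$.
\end{corollary}

\subsection{A technical tool: a transfer theorem}

For $s\ne t$, define the second difference
\[
\partial_{st}A=4\min\{\|A-B-B'\|: B\text{ ignores }s,\ B'\text{ ignores }t\},
\]
and set $L_1(A)=\max_t\partial_tA$ and $L_2(A)=\max_{s\ne t}\partial_{st}A$. Both are seminorms. Call $A$ \emph{symmetric} if it commutes with all permutations of the systems.

\begin{theorem}\label{thm:transfer}
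(In Section~\ref{sec:transfer}.) For every symmetric observable $A$ and every $(k,m)$-source $\varrho$,
\[
\bigl|\Tr[\varrho A]-\Tr[\ravg^{\otimes T}A]\bigr|\le kT\,L_2(A)+2m\,L_1(A).
\]
\end{theorem}

No dimension factor appears. So it suffices to find an \emph{iid} test with very small $L_1$ and $L_2$.

\paragraph{Why is a new test needed?}
The mixedness test of \cite{BOW19,DFMO25} measures a sum of swap operators, which is a quadratic function of the Young diagram. At $T\approx d/\eps^2$ its signal is of order $T$, and so is its $L_1$. We replace the square by a function that grows only linearly far from its center, like Huber's loss in robust statistics \cite{Hub64}. This gives signal $\sqrt T$ with $L_1=O(1)$ and $L_2=O(1/\sqrt T)$.

For general $\sigma$ we use a dichotomy. A deviation on the small eigenvalues of $\sigma$ reduces to mixedness testing. Any other deviation is nearly of low rank, and so survives a random reduction of the dimension. We recurse until $T\gtrsim d^2/\eps^2$, and then measure the input jointly with copies of the complex conjugate $\bar\sigma$. The costs form a geometric series, so no logarithm is lost.

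\section{Related work}

\paragraph{Quantum state certification.}
The closest work is \cite{DFMO25}, whose model and quantum Efron--Stein inequality we use. The observable behind Theorem~\ref{thm:chi} is that of \cite{BOW19,DFMO25}, up to scaling and an additive constant; the analysis and lower bound are new. For iid inputs, O'Donnell and Wadhwa \cite{OWa25} give nearly instance-optimal bounds in trace distance. Also for iid inputs, \cite{DWC26} replaces the least-eigenvalue assumption in Bures $\chi^2$ estimation by a variance condition.

\paragraph{Learning and testing without independence.}
Fawzi, Kueng, Markham, and Oufkir \cite{FKMO24} adapt iid algorithms to arbitrary inputs through de Finetti theorems, at the cost of extra copies. Martingale methods give tomography \cite{Zam26} and certification of linear properties \cite{NZ26} for adaptive sources. These guarantees concern states conditioned on measurement outcomes, whereas our target is $\ravg$. Sources close to iid in $W_1$ are studied by Girardi, De Palma, and Lami \cite{GDL26}, and hypothesis testing for almost-iid sources in \cite{GDDL26,MSR26,GLHL26}. The latter works concern asymptotic error exponents, while our question is the dependence on $d$.

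\paragraph{Robust testing.}
Aliakbarpour, Braverman, Chia, and Liu \cite{ABCL25} let an adversary corrupt the outcomes of single-copy measurements. Classically, Acharya, Sun, and Zhang \cite{ASZ21} analyze manipulated samples using earthmover distance. For $k=1$ and a fraction $\eta=m/T\ll\eps$, our bound reads $d/\eps^2+\eta^2d^2/\eps^4$. This has the same form as the rate for adaptively contaminated Gaussian mean testing in dimension $d^2$ \cite{CHLLN23}.

\paragraph{Origins of the techniques.}
The proof of Theorem~\ref{thm:transfer} follows Barbour's generator form of Stein's method \cite{Bar88}, and $\kappa$ is a quantum relative of coupling independence \cite{CZ23}. The dimension reduction in Lemma~\ref{lem:compress} is due to Harrow, Montanaro, and Short \cite{HMS11}. Reducing to a uniform hypothesis is an idea from \cite{Gol16}, and splitting $\sigma$ by eigenvalue size appears in \cite{CLO22,OWa25}. The lower bounds in Section~\ref{sec:blocks} use the observation of \cite{GPSV23} that an iid sample is a mixture of deterministic non-identical sources.

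\section{Future directions, and paper outline}

The hard instances for Theorem~\ref{thm:subset} correlate $S$ with the other systems. If $S$ is promised to be independent of the rest, our upper bound applies, but we do not prove it tight. We also do not treat two unknown correlated sources, and we make no claim about gate complexity. Finally, Theorem~\ref{thm:chi} is proved for $k$-dependent states, and it would be interesting to find the $\chi^2$ rate for all $(k,m)$-sources.

\subsection*{Outline of the paper}
Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:transfer} proves the transfer theorem. Section~\ref{sec:mixed} builds a smooth test for $\Id/d$, and Section~\ref{sec:general} extends it to every $\sigma$. Section~\ref{sec:chi} proves the $\chi^2$ upper bound. All lower bounds are in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
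Throughout, $d\ge2$ and $0<\eps\le1$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\Dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The mean and variance of an observable $A$ in a state $\varrho$ are $\E_\varrho[A]$ and $\Var_\varrho[A]$. The swap of systems $s,t$ is $\Sw_{st}$, and $B^{(t)}$ is $B$ acting on system $t$. In a basis where $\sigma=\diag(q_1,\dots,q_d)$,
\[
\Dchi(\rho\|\sigma)=\sum_{i,j}\frac{2|(\rho-\sigma)_{ij}|^2}{q_i+q_j}=\sum_{i,j}\frac{2|\rho_{ij}|^2}{q_i+q_j}-1.
\]
\end{notation}

\subsection{Smoothness of observables}

Given a state $\rho$ for system $t$, define $\cE_tA=\Tr_t[\rho^{(t)}A]\otimes\Id^{(t)}$ and $\cD_tA=A-\cE_tA$, as in \cite{DFMO25}. When we do not specify $\rho$, any choice will do. The maps $\cE_t$ are unital, completely positive, and commute.

\begin{fact}\label{fact:basic}
Let $A$ be an observable and $s\ne t$.
\begin{enumerate}
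\item[(a)] If $\Tr_tX=0$, then $|\Tr[AX]|\le\frac12\|X\|_1\,\partial_tA$.
\item[(b)] $\|\cD_tA\|\le\partial_tA$, and $\|\cD_s\cD_tA\|\le\partial_s(\cD_tA)\le\partial_{st}A$.
\item[(c)] Applying a unital completely positive map to each system increases neither $\partial_t A$ nor $\partial_{st}A$.
\end{enumerate}
\end{fact}

Each part follows by subtracting the minimizers in the definitions, since unital completely positive maps are contractions. The quantum Efron--Stein inequality \cite{DFMO25} states that $\Var_{\rho^{\otimes T}}[A]\le\sum_t\E_{\rho^{\otimes T}}[(\cD_tA)^2]$, with $\cD_t$ defined by $\rho$. Hence
\begin{equation}\label{eq:ES}
\Var_{\rho^{\otimes T}}[A]\le T\,L_1(A)^2.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\phi:\mathbb R\to\mathbb R$ be smooth, with all derivatives of positive order integrable. There is a constant $K_\phi$ such that $\|\phi(X)-\phi(X')\|\le K_\phi\|X-X'\|$ for all observables $X,X'$, and
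\[
L_1(\phi(A))\le K_\phi L_1(A),\qquad L_2(\phi(A))\le4K_\phi\bigl(L_2(A)+L_1(A)^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $\phi'(x)=\int e^{i\xi x}h(\xi)\,d\xi$. Then $K_\phi=\int(1+|\xi|)|h(\xi)|\,d\xi$ is finite, and $\phi(x)=\phi(0)+\int\frac{e^{i\xi x}-1}{i\xi}h(\xi)\,d\xi$. By Duhamel's formula, the derivative of $e^{i\xi(X+uY+vZ)}$ in $u$ has norm at most $|\xi|\|Y\|$, and its mixed derivative in $u,v$ has norm at most $\xi^2\|Y\|\|Z\|$. Integrating gives the first claim, and also
\[
\|\phi(X+Y+Z)-\phi(X+Y)-\phi(X+Z)+\phi(X)\|\le K_\phi\|Y\|\|Z\|.
\]
The $L_1$ bound follows because $\phi(B)$ ignores $t$ whenever $B$ does.

For $L_2$, take $X=\cE_s\cE_tA$, $Y=\cD_s\cE_tA$, and $Z=\cE_s\cD_tA$. Then $\|Y\|,\|Z\|\le L_1(A)$ and $\|A-X-Y-Z\|=\|\cD_s\cD_tA\|\le L_2(A)$. So $\phi(A)$ is within $K_\phi(L_2(A)+L_1(A)^2)$ of the sum of $\phi(X+Y)$, which ignores $t$, and $\phi(X+Z)-\phi(X)$, which ignores $s$.
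\end{proof}

Parts (b) and (c) of the next lemma are standard \cite{DMTL21}.

\begin{lemma}\label{lem:examples}
(a) List the systems other than $t$ as $s_1,\dots,s_{T-1}$, and let $U_j=\{s_j,\dots,s_{T-1}\}$. Then $\kappa_t(\varrho)\le\sum_j\|\varrho_{\{t\}\cup U_j}-\rho_t\otimes\varrho_{U_j}\|_1$.

(b) If $\Tr_S\varrho=\Tr_S\omega$, then $W_1(\varrho,\omega)\le2|S|$.

(c) $W_1(\ravg^{\otimes T},\omega_{\mathrm{avg}}^{\otimes T})\le T\,\Dtr(\ravg,\omega_{\mathrm{avg}})\le W_1(\varrho,\omega)$.
\end{lemma}

\begin{proof}
For (a), write $A=\sum_j\cD_{s_j}\cE_{s_1}\cdots\cE_{s_{j-1}}A+\cE_{s_1}\cdots\cE_{s_{T-1}}A$. The $j$th summand has norm at most $\partial_{s_j}A$ and acts only on $\{t\}\cup U_j$. The last term acts only on $t$, so it contributes nothing. Telescoping in the same way over $S$ gives (b).

For the first inequality in (c), change one factor at a time and use Fact~\ref{fact:basic}(a). For the second, take $A=\sum_tP^{(t)}$ for an optimal projector $P$.
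\end{proof}

The examples preceding Theorem~\ref{thm:main} follow from (b), and from (a) with the systems listed by distance from $t$.

\subsection{Highest weights}

We use standard facts about $\mathrm U(d)$; see \cite{GW09}. Its irreducible representations $V_\lambda$ are indexed by integer vectors $\lambda_1\ge\dots\ge\lambda_d$. The weights of $V_\lambda$ lie in the convex hull of the permutations of $\lambda$. By Pieri's rule, $V_\lambda\otimes\C^d=\bigoplus_iV_{\lambda+e_i}$, summed over those $i$ for which $\lambda+e_i$ is nonincreasing.

Let $\cR$ be an auxiliary system carrying a finite-dimensional unitary representation of $\mathrm U(d)$. Let $\lambda^{(n)}$ be the vector-valued observable that equals $\lambda$ on the $\lambda$-isotypic component of $\cR\otimes(\C^d)^{\otimes n}$. The observables $\lambda^{(0)},\dots,\lambda^{(T)}$ commute, and $\lambda^{(T)}$ commutes with permutations of the $T$ systems.

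For Hermitian $B$, let $e^{iB}$ act on $\cR\otimes(\C^d)^{\otimes n}$ as $e^{i\Gen_n(B)}$, where $\Gen_n(B)=\Gen_0(B)+\sum_{t\le n}B^{(t)}$. Fix an orthonormal basis $\{B_a\}$ of the Hermitian matrices, so that $\sum_aB_a^2=d\Id$ and $\sum_aB_a\otimes B_a=\Sw$. The Casimir formula is
\begin{equation}\label{eq:casimir}
\sum_a\Gen_n(B_a)^2=\sum_i\lambda^{(n)}_i\bigl(\lambda^{(n)}_i+d+1-2i\bigr).
\end{equation}
Define $J_n=\sum_a\Gen_0(B_a)B_a^{(n)}+\sum_{s<n}\Sw_{sn}$. For trivial $\cR$ this is the Jucys--Murphy element. Subtracting consecutive instances of \eqref{eq:casimir} shows that
\begin{equation}\label{eq:content}
J_n=\lambda_i^{(n)}-i\quad\text{on the subspace where }\lambda^{(n)}=\lambda^{(n-1)}+e_i.
\end{equation}

When $\cR$ is trivial and $\rho$ has sorted spectrum $\alpha$, the law of $\lambda^{(T)}$ in the state $\rho^{\otimes T}$ is denoted $\mathrm{SW}(\alpha)$. We write $\ell(\lambda)$ for the number of nonzero rows, and $\succ$ for majorization.

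\begin{fact}\label{fact:SW}
(a) (\cite[Thm.~1.11]{OW16}.) If $\beta\succ\alpha$, there is a coupling of $\nu\sim\mathrm{SW}(\beta)$ and $\lambda\sim\mathrm{SW}(\alpha)$ in which always $\nu\succ\lambda$.

(b) (\cite[Thm.~1.5]{OW17}.) For $\lambda\sim\mathrm{SW}(\alpha)$ and each $i\in[d]$, $\E(\lambda_i-\alpha_iT)^2=O(T)$.

(c) For $\lambda\sim\mathrm{SW}(\alpha)$, $\Pr[\ell(\lambda)\ge j]\le\binom Tj/j!\le(e^2T/j^2)^j$.
\end{fact}

Part (c) is a union bound, since $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of an iid word.

\section{The transfer theorem}\label{sec:transfer}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
We first show that every state $\varrho$ satisfies
\begin{equation}\label{eq:stein}
\bigl|\E_\varrho[A]-\E_{\ravg^{\otimes T}}[A]\bigr|\le T\kappa(\varrho)L_2(A).
\end{equation}
Define every $\cE_t$ using the same state $\ravg$. For $z\in[0,1]$, let $A_z=\prod_t(\cE_t+z\cD_t)A$. Then $A_1=A$ and $A_0=\E_{\ravg^{\otimes T}}[A]\,\Id$, and
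\[
\frac{d}{dz}A_z=\sum_tY_t,\qquad Y_t=\cD_t\prod_{s\ne t}(\cE_s+z\cD_s)A.
\]
It suffices to bound $|\sum_t\E_\varrho[Y_t]|$ by $T\kappa(\varrho)L_2(A)$ for each $z$.

Each map $\cE_s+z\cD_s=z\,\mathrm{id}+(1-z)\cE_s$ is unital and completely positive. So Fact~\ref{fact:basic} gives $\partial_sY_t\le L_2(A)$ for $s\ne t$. By the definition of $\kappa_t$,
\[
\bigl|\E_\varrho[Y_t]-\E_{\rho_t\otimes\varrho_{-t}}[Y_t]\bigr|\le\kappa_t(\varrho)L_2(A).
\]
For $t\ne1$, symmetry gives $Y_t=\Sw_{1t}Y_1\Sw_{1t}$. Hence $\E_{\rho_t\otimes\varrho_{-t}}[Y_t]=\E_{\rho_t\otimes\varrho'}[Y_1]$, where $\rho_t$ now occupies slot $1$, and $\varrho'$ is $\varrho_{-t}$ with system $1$ moved to slot $t$. The states $\varrho'$ and $\varrho_{-1}$ agree after tracing out slot $t$. By Fact~\ref{fact:basic}(a), replacing $\varrho'$ by $\varrho_{-1}$ changes the expectation by at most $\partial_tY_1\le L_2(A)$. After these replacements the sum is
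\[
\sum_t\E_{\rho_t\otimes\varrho_{-1}}[Y_1]=T\E_{\ravg\otimes\varrho_{-1}}[Y_1]=0,
\]
because $\cE_1Y_1=0$. The total error is at most $\sum_t(\kappa_t(\varrho)+1)L_2(A)$, which proves \eqref{eq:stein}.

For a $(k,m)$-source, take $\omega$ as in the definition and pass from $\varrho$ to $\omega$, then to $\omega_{\mathrm{avg}}^{\otimes T}$, then to $\ravg^{\otimes T}$. The middle step costs at most $kTL_2(A)$ by \eqref{eq:stein}. The other two cost at most $mL_1(A)$ each, by the definition of $W_1$ and Lemma~\ref{lem:examples}(c).
\end{proof}

\section{Testing the maximally mixed state}\label{sec:mixed}

By the transfer theorem, we may now work with iid states. We will need to add tests together, so we allow them to exceed $\Id$.

\begin{definition}
A \emph{$(\sigma,\eps)$-detector} is a symmetric observable $H\ge0$ such that $\E_{\rho^{\otimes T}}[H]\ge1$ whenever $\|\rho-\sigma\|_1\ge\eps$. Its cost is
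\[
\cost(H)=\E_{\sigma^{\otimes T}}[H]+\sqrt T\,L_1(H)+T\,L_2(H).
\]
\end{definition}

In this section we prove:

\begin{proposition}\label{prop:mixed}
If $d$ is even and $d/\eps^2\ll T\le d^2/\eps^2$, there is a $(\Id/d,\eps)$-detector of cost $O(d/(T\eps^2))$.
\end{proposition}

Our statistic has a center $x_0$ and a width $\tau>0$:
\begin{equation}\label{eq:F}
F(\lambda)=\sum_{i=1}^dg(\lambda_i-i),\qquad g(x)=\sqrt{\tau^2+(x-x_0)^2}.
\end{equation}
Given a state $\zeta$ on $\cR$, let $\widehat F=\Tr_\cR[(\zeta\otimes\Id)F(\lambda^{(T)})]$. This is a symmetric observable on the $T$ systems.

\begin{lemma}\label{lem:smooth}
For any $\cR$ and $\zeta$, we have $L_1(\widehat F)\le2$ and $L_2(\widehat F)=O(1/\tau)$.
\end{lemma}

\begin{proof}
By \eqref{eq:content}, $F(\lambda^{(T)})=F(\lambda^{(T-1)})+f(J_T)$, where
\[
f(x)=g(x)-g(x-1)=\int_0^1\psi\Bigl(\frac{x-u-x_0}\tau\Bigr)du,\qquad\psi(y)=\frac y{\sqrt{1+y^2}}.
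\]
The term $F(\lambda^{(T-1)})$ ignores system $T$, and $|f|\le1$. So $\partial_TF(\lambda^{(T)})\le2$.

Next, $J_T-\Sw_{T-1,T}$ ignores system $T-1$. Lemma~\ref{lem:chain}, applied to $\psi$, gives $\|f(J_T)-f(J_T-\Sw_{T-1,T})\|\le K_\psi/\tau$. So $\partial_{T-1,T}F(\lambda^{(T)})\le4K_\psi/\tau$. Symmetry gives the same bounds for all indices, and averaging out $\cR$ does not increase them.
\end{proof}

From now on, fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$.

\begin{lemma}\label{lem:gap}
Suppose $\E_{\rho^{\otimes T}}[\widehat F]-\E_{\sigma^{\otimes T}}[\widehat F]\ge G\ge9\sqrt T$ whenever $\|\rho-\sigma\|_1\ge\eps$. Then there is a $(\sigma,\eps)$-detector $H$ with
\[
\E_{\sigma^{\otimes T}}[H]=O\Bigl(\frac T{G^2}\Bigr),\qquad L_1(H)=O\Bigl(\frac1G\Bigr),\qquad L_2(H)=O\Bigl(\frac1{\tau G}+\frac1{G^2}\Bigr).
\]
\end{lemma}

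\begin{proof}
Take $H=2\phi\bigl((\widehat F-\E_{\sigma^{\otimes T}}[\widehat F])/G\bigr)$. By \eqref{eq:ES} and Chebyshev's inequality, in any iid state $\widehat F$ deviates from its mean by $G/3$ or more with probability at most $36T/G^2<\frac12$. This gives both conditions on expectations. The other bounds follow from Lemmas~\ref{lem:chain} and~\ref{lem:smooth}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
Take $\cR$ trivial, $x_0=T/d$, and $\tau=\sqrt T$. By Lemma~\ref{lem:gap}, it suffices to establish a gap $G=\Omega(T^{3/2}\eps^2/d)$.

We first reduce to a single alternative. Let $\pi$ have $d/2$ entries $(1+\eps/2)/d$ followed by $d/2$ entries $(1-\eps/2)/d$. Suppose $\|\rho-\Id/d\|_1\ge\eps$, and let $\alpha$ be the sorted spectrum of $\rho$. The function $j\mapsto\sum_{i\le j}(\alpha_i-1/d)$ is concave, vanishes at $0$ and $d$, and has maximum at least $\eps/2$. It is therefore at least $\frac\eps{2d}\min\{j,d-j\}$, which says that $\alpha\succ\pi$.

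If $\nu\succ\lambda$, then $(\nu_i-i)_i\succ(\lambda_i-i)_i$, so $F(\nu)\ge F(\lambda)$ by Karamata's inequality. By Fact~\ref{fact:SW}(a), we may thus assume $\alpha=\pi$. By the same fact, couple $\nu\sim\mathrm{SW}(\pi)$ and $\lambda\sim\mathrm{SW}(\frac1d,\dots,\frac1d)$ so that $\nu\succ\lambda$.

Let $Z(\lambda)=\sum_i\lambda_i(\lambda_i+1-2i)$. By \eqref{eq:casimir}, this is the eigenvalue of $\sum_{s\ne t}\Sw_{st}$. In a state $\rho^{\otimes T}$, that observable has mean $T(T-1)\Tr[\rho^2]$ and variance $O(T^2+T^3\|\rho-\Id/d\|_2^2)$ \cite{BOW19,DFMO25}. Put $\mu=\sum_i(\pi_i-1/d)^2=\eps^2/(4d)$.

For a large constant $K$, the following hold together with probability at least $\frac12$:
\begin{enumerate}
\item[(i)] $\ell(\lambda),\ell(\nu)\le K\sqrt T$;
\item[(ii)] all $d$ entries of $\lambda$ and of $\nu$ are within $K\sqrt T$ of $T/d$;
\item[(iii)] $Z(\nu)-Z(\lambda)\ge T^2\mu/2$.
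\end{enumerate}
Here (i) uses Fact~\ref{fact:SW}(c). Item (ii) uses Fact~\ref{fact:SW}(b) for $i=1,d$, together with $T\eps/d\le\sqrt T$. Item (iii) is Chebyshev's inequality, since $T\mu\gg1$.

Assume (i)--(iii), and let $r=\min\{d,\lfloor K\sqrt T\rfloor\}$. Rows beyond $r$ are zero in both diagrams. For $i\le r$, the numbers $\lambda_i-i$ and $\nu_i-i$ lie within $2K\sqrt T$ of $x_0$. On this interval $g''\ge2c/\sqrt T$, where $2c=(1+4K^2)^{-3/2}$. Apply Karamata's inequality to the first $r$ rows and the function $g(x)-cx^2/\sqrt T$, which is convex on the interval. Since $\sum_i(\lambda_i-i)^2=Z(\lambda)-T+\sum_ii^2$, we obtain
\[
F(\nu)-F(\lambda)\ge\frac c{\sqrt T}\bigl(Z(\nu)-Z(\lambda)\bigr)\ge\frac{c\,T^{3/2}\eps^2}{8d}.
\]
When (i)--(iii) fail, the difference is still nonnegative. Taking expectations gives the gap.
\end{proof}

\section{General hypothesis testing}\label{sec:general}

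\subsection{Proof statements}

We build detectors for every $\sigma$ in two overlapping ranges of $T$.

\begin{proposition}\label{prop:large}
If $T\ge100d^2/\eps^2$, every $\sigma$ has a $(\sigma,\eps)$-detector $H$ with
\[
\E_{\sigma^{\otimes T}}[H]=O\Bigl(\frac1{T\eps^2}\Bigr),\qquad L_1(H)=O\Bigl(\frac1{T\eps}\Bigr),\qquad L_2(H)=O\Bigl(\frac d{T^2\eps^2}\Bigr).
\]
\end{proposition}

\begin{proposition}\label{prop:small}
There are constants $K_1,K_2$ with the following property. If $d\ge16$ is a power of $16$ and $K_1d/\eps^2\le T\le6400d^2/\eps^2$, every $\sigma$ has a $(\sigma,\eps)$-detector of cost at most $K_2d/(T\eps^2)$.
\end{proposition}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:subset} and~\ref{thm:main}]
By embedding each system in a larger space, we may assume that $d$ is a power of $16$. Put
\[
x=\frac d{T\eps^2},\qquad y=\frac d{T^{3/2}\eps^2}+\frac1{T\eps}.
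\]
We may assume $x\le\min\{1,1/K_1\}$, since otherwise \eqref{eq:error} is trivial. Then $Ty^2=O(x)$. One of the two propositions gives a detector $H$ with $\E_{\sigma^{\otimes T}}[H]=O(x)$, $L_1(H)=O(y)$, and $L_2(H)=O(x/T)$.

Our measurement is $\{A,\Id-A\}$, where $A=\phi(H)$ is the outcome ``reject''. Since $0\le A\le3H$, it rejects $\sigma^{\otimes T}$ with probability $O(x)$. If $\Dtr(\rho,\sigma)\le m/T$, it rejects $\rho^{\otimes T}$ with probability at most $O(x)+mL_1(A)$, by Lemma~\ref{lem:examples}(c). If $\Dtr(\rho,\sigma)>\eps$, then $\E_{\rho^{\otimes T}}[H]\ge1$. So by \eqref{eq:ES} and Chebyshev's inequality, it accepts $\rho^{\otimes T}$ with probability at most $9TL_1(H)^2=O(x)$.

Lemma~\ref{lem:chain} gives $L_1(A)=O(y)$ and $L_2(A)=O(x/T)$. By Theorem~\ref{thm:transfer}, the error probability on a $(k,m)$-source is $O(kx+my)$. This is \eqref{eq:error}. The upper bound in Theorem~\ref{thm:subset} is the case of $(1,2m)$-sources.
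\end{proof}

\subsection{Many systems: a conjugate reference}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $\cR=(\C^d)^{\otimes T}$, with $U$ acting as $\bar U^{\otimes T}$, and let $\zeta=\bar\sigma^{\otimes T}$. Then $\Gen_0(B)$ is the sum of $-\bar B$ over the factors of $\cR$. Hence
\begin{equation}\label{eq:moment}
\E_{\zeta\otimes\rho^{\otimes T}}[\Gen_T(B)]=T\Tr[B(\rho-\sigma)].
\end{equation}
In \eqref{eq:F}, take $x_0=0$ and $\tau=T\eps/(10d)$. Then
\[
\|\lambda\|_1-d^2\le F(\lambda)\le\|\lambda\|_1+d^2+d\tau.
\]

The eigenvalues of $\Gen_T(B)$ on $V_\lambda$ are inner products of weights with the spectrum of $B$. So $\Gen_T(B)\le\|\lambda^{(T)}\|_1$ as operators whenever $\|B\|\le1$. Optimizing over $B$ in \eqref{eq:moment} gives $\E\|\lambda^{(T)}\|_1\ge T\|\rho-\sigma\|_1$.

If $\rho=\sigma$, each $\Gen_T(B_a)$ has mean zero and variance at most $2T\Tr[\sigma B_a^2]$. So the left side of \eqref{eq:casimir} has mean at most $2Td$. The right side equals $\|\lambda\|_2^2+\sum_{i<j}(\lambda_i-\lambda_j)$, which is at least $\|\lambda\|_1^2/d$. Hence $\E\|\lambda^{(T)}\|_1\le d\sqrt{2T}$ in this case.

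Since $d\le\eps\sqrt T/10$, the gap is at least
\[
T\eps-d\sqrt{2T}-2d^2-d\tau\ge T\eps/2\ge9\sqrt T.
\]
Now apply Lemma~\ref{lem:gap} with $G=T\eps/2$.
\end{proof}

\subsection{Few systems: flatten or compress}

We use two channels. The first handles the small eigenvalues of $\sigma$.

\begin{lemma}\label{lem:flatten}
Let $Q$ be a projector with $\|Q\sigma Q\|\le2^{13}/d$. There is a channel $\Gamma$ into dimension $2d$ such that $\Gamma(\sigma)=\Id/(2d)$ and $\|\Gamma(\Delta)\|_1\ge2^{-14}\|Q\Delta Q\|_1$ for all traceless Hermitian $\Delta$.
\end{lemma}

\begin{proof}
Let $a=2^{-14}$. The operator $\Id/(2d)-(aQ\sigma Q\oplus0)$ is positive semidefinite. Normalize it to a state $\xi=\xi_1\oplus\xi_2$, and note that $\Tr\xi_2\ge\Tr\xi_1$. Define
\[
\Gamma(X)=(aQXQ\oplus0)+\Tr[(\Id-aQ)X]\,\xi .
\]
This is a channel, and $\Gamma(\sigma)=\Id/(2d)$. With $z=\Tr[Q\Delta]$,
\[
\|\Gamma(\Delta)\|_1=a\|Q\Delta Q-z\xi_1\|_1+a|z|\Tr\xi_2\ge a\|Q\Delta Q\|_1.\qedhere
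\]
\end{proof}

The second channel is the random partial trace of \cite{HMS11}. We include a proof of the version we need. Write $\C^d=\C^{d/16}\otimes\C^{16}$, and let $\Lambda_U(X)=\Tr_{\C^{16}}[UXU^\dagger]$.

\begin{lemma}\label{lem:compress}
Let $X$ be Hermitian of rank at most $d/2^{12}$. For Haar-random $U$, we have $\|\Lambda_U(X)\|_1\ge\frac34\|X\|_1$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Split $X=X_+-X_-$ into positive and negative parts, and let $W$ be the support of $X_+$. Condition on the restriction of $U$ to $W$. This determines the support projector $\Pi$ of $\Lambda_U(X_+)$. The range of $\Pi\otimes\Id$ contains $UW$, and its dimension is some $r\le256\dim W\le d/16$.

Each unit vector in the support of $X_-$ is sent to a uniformly random unit vector orthogonal to $UW$. Its expected weight on $\Pi\otimes\Id$ is $(r-\dim W)/(d-\dim W)\le\frac1{16}$. Therefore
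\[
\E\|\Lambda_U(X)\|_1\ge\E\Tr[(2\Pi-\Id)\Lambda_U(X)]\ge\Tr X_++\tfrac78\Tr X_-\ge\tfrac78\|X\|_1.
\]
Apply Markov's inequality to the nonnegative variable $\|X\|_1-\|\Lambda_U(X)\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Fix $T$ and induct on $d$, for all $\eps$ at once. Write $x=d/(T\eps^2)$. If $T\ge100d^2/\eps^2$, Proposition~\ref{prop:large} gives cost $O(x+1/(\eps\sqrt T))$. This is $O(x)$, because $\eps\sqrt T\le80d$. So assume $T<100d^2/\eps^2$.

Let $r=\lfloor d/2^{13}\rfloor$, and let $Q$ project onto eigenvectors for the $d-r$ smallest eigenvalues of $\sigma$. These eigenvalues are at most $1/(r+1)\le2^{13}/d$, so Lemma~\ref{lem:flatten} supplies a channel $\Gamma$. For $K_1$ large, Proposition~\ref{prop:mixed} applies with dimension $2d$ and accuracy $2^{-17}\eps$. Let $H_0$ be the image of the resulting detector under the adjoint map $(\Gamma^*)^{\otimes T}$. By Fact~\ref{fact:basic}(c), its cost relative to $\sigma$ is at most $K_3x$ for a universal $K_3$. Moreover
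\begin{equation}\label{eq:light}
\E_{\rho^{\otimes T}}[H_0]\ge1\quad\text{whenever }\|Q(\rho-\sigma)Q\|_1\ge\eps/8.
\end{equation}
If $r=0$, then $Q=\Id$ and $H_0$ is the required detector. This covers the base of the induction.

Otherwise set $d'=d/16$ and $\eps'=\eps/2$. Then $d'/\eps'^2=d/(4\eps^2)$ and $6400d'^2/\eps'^2=100d^2/\eps^2>T$. By induction, for each $U$ there is a $(\Lambda_U(\sigma),\eps')$-detector $H_U$ of cost at most $K_2x/4$. Our constructions involve no choices except eigenbases, which can be chosen measurably. So we may define
\[
H=H_0+2\E_U\bigl[(\Lambda_U^*)^{\otimes T}(H_U)\bigr]\ge0.
\]
Its cost is at most $K_3x+K_2x/2$, which is at most $K_2x$ provided $K_2\ge2K_3$.

It remains to check that $H$ is a detector. Let $\Delta=\rho-\sigma$ have $\|\Delta\|_1\ge\eps$. By \eqref{eq:light}, we may assume $\|Q\Delta Q\|_1<\eps/8$. Then $X=\Delta-Q\Delta Q$ has rank at most $2r\le d/2^{12}$, and $\|X\|_1\ge7\eps/8$. By Lemma~\ref{lem:compress}, with probability at least $\frac12$,
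\[
\|\Lambda_U(\Delta)\|_1\ge\tfrac34\cdot\tfrac78\eps-\tfrac18\eps\ge\eps'.
\]
For each such $U$, the observable $H_U$ has mean at least $1$ in $\Lambda_U(\rho)^{\otimes T}$. Hence $\E_{\rho^{\otimes T}}[H]\ge1$.
\end{proof}

\section{Testing in $\chi^2$-divergence}\label{sec:chi}

Here we prove the upper bound in Theorem~\ref{thm:chi}. Take $\sigma=\diag(q)$, and write
\[
R=\Tr[\sigma^{-1}],\quad\Delta=\ravg-\sigma,\quad\mu=\Dchi(\ravg\|\sigma),\quad b_t=\Tr[\rho_t\sigma^{-1}],\quad b=\frac1T\sum_tb_t.
\]
Following \cite{BOW19,DFMO25}, we measure
\[
M=\frac1{T^2}\sum_{s\ne t}C_{st}-\Id,\qquad C=\sum_{i,j}\frac2{q_i+q_j}|ji\rangle\langle ij|,
\]
where $C_{st}$ is $C$ acting on systems $s,t$. The single quantity $\beta=kb/T$ controls both the bias and the variance.

\begin{proposition}\label{prop:chi}
If $\varrho$ is $k$-dependent, then
\[
|\E_\varrho[M]-\mu|\le2\beta,\qquad\Var_\varrho[M]=O\bigl(\beta^2+\beta\mu+\beta k^2R/T^2\bigr).
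\]
\end{proposition}

This implies the upper bound. Indeed, Cauchy--Schwarz gives $b=d+\sum_i\Delta_{ii}/q_i\le d+\sqrt{\mu R}$. If $T\ge Kk(d/\theta+\sqrt{R/\theta})$, then $\beta\le2(\mu+\theta)/K$ and $k^2R/T^2\le\theta/K^2$. So the bias and standard deviation are $O((\mu+\theta)/\sqrt K)$. In both promised cases $|\mu-.995\theta|\ge.0025(\mu+\theta)$. For large $K$, comparing the outcome with $.995\theta$ therefore succeeds whp, by Chebyshev's inequality.

\begin{proof}[Proof of Proposition~\ref{prop:chi}]
The operator $|C|$ is diagonal, with entries $2/(q_i+q_j)$. The AM--GM inequality gives
\begin{equation}\label{eq:Cbounds}
\pm C\le\tfrac12(\sigma^{-1}\otimes\Id+\Id\otimes\sigma^{-1}),\qquad C^2\le\sigma^{-1}\otimes\sigma^{-1}\le R\,\Id\otimes\sigma^{-1}.
\end{equation}
Write $s\sim t$ if $s,t$ are equal or adjacent in the dependency graph. Each $t$ has at most $k$ such $s$.

\emph{The bias.} We have $T^2(\mu+1)=\sum_{s,t}\E_{\rho_s\otimes\rho_t}[C]$. Pairs with $s\not\sim t$ have product marginals, so
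\[
T^2(\E_\varrho[M]-\mu)=\sum_{s\sim t,\,s\ne t}\E_\varrho[C_{st}]-\sum_{s\sim t}\E_{\rho_s\otimes\rho_t}[C].
\]
By \eqref{eq:Cbounds}, each term is at most $(b_s+b_t)/2$ in absolute value. The total is at most $2kTb$.

\emph{The variance.} Now define $\cE_t$ using $\rho_t$. Let $\Phi(X)_{ij}=2X_{ij}/(q_i+q_j)$, so that $\cE_sC_{st}=\Phi(\rho_s)^{(t)}$ and $\Phi(\sigma)=\Id$. Up to an additive constant, $T^2M=X_1+X_2+2X_3$, where
\[
X_1=\sum_{s\sim t,\,s\ne t}C_{st},\qquad X_2=\sum_{s\not\sim t}\cD_s\cD_tC_{st},\qquad X_3=\sum_tY_t^{(t)},\qquad Y_t=T\Phi(\Delta)-\sum_{s\sim t}\Phi(\rho_s).
\]
Standard deviation is a seminorm, so we treat the three sums separately. If each term of a sum is correlated with at most $n$ terms, Cauchy--Schwarz bounds the variance of the sum by $n$ times the sum of the second moments.

In $X_1$, the term $(s,t)$ can be correlated with $(s',t')$ only if $s'$ or $t'$ is related by $\sim$ to $s$ or $t$. There are at most $4k^2$ such terms. By \eqref{eq:Cbounds}, the second moment of $C_{st}$ is at most $Rb_t$. Thus $\Var_\varrho[X_1]\le4k^3RTb$.

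In $X_2$, every term has mean zero. Suppose $s'$ is unrelated to both $s$ and $t$. Since also $s'\not\sim t'$, system $s'$ is independent of $\{s,t,t'\}$. As $\cE_{s'}\cD_{s'}=0$, the terms $(s,t)$ and $(s',t')$ are then uncorrelated. The same holds with $t'$ in place of $s'$, so again each term is correlated with at most $4k^2$ terms. The map $\cD_s\cD_t$ is an orthogonal projection for the form $\E_{\rho_s\otimes\rho_t}[X^\dagger Y]$. So the second moment of a term is at most $\E_{\rho_s\otimes\rho_t}[C^2]\le b_sb_t$. Thus $\Var_\varrho[X_2]\le4k^2T^2b^2$.

In $X_3$, each term is correlated with at most $k$ terms. The Kadison--Schwarz inequality and \eqref{eq:Cbounds} give $\Phi(\rho_s)^2\le b_s\sigma^{-1}$. Hence
\[
\sum_t\Tr[\rho_tY_t^2]\le2T^3\Tr[\ravg\Phi(\Delta)^2]+2k\sum_{s\sim t}b_sb_t.
\]
The positive operator $\sigma^{-1/2}\ravg\sigma^{-1/2}$ has trace $b$, so $\ravg\le b\sigma$. Also $\Tr[\sigma\Phi(\Delta)^2]=\mu$. Thus $\Var_\varrho[X_3]\le2kT^3b\mu+2k^2T^2b^2$. Combining the three bounds and dividing by $T^4$ completes the proof.
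\end{proof}

\section{Lower bounds}\label{sec:lower}

Section~\ref{sec:blocks} proves the lower bound in Theorem~\ref{thm:chi}, and the bound $\Omega(kd/\eps^2)$ for $k$-dependent inputs. Section~\ref{sec:subset} proves the lower bound in Theorem~\ref{thm:subset}. The lower bound in Theorem~\ref{thm:main} follows by using the last two with parameters $\lfloor(k+1)/2\rfloor$ and $\lfloor m/2\rfloor$. (For $m<2$, the terms involving $m$ are $O(d/\eps^2)$.) Throughout, we fix an algorithm that succeeds whp on $T$ systems for the problem at hand.

\subsection{Repeated classical samples}\label{sec:blocks}

Split $[T]$ as evenly as possible into $n=\lceil T/k\rceil$ blocks. Their relative sizes $w_j$ satisfy $w_j\le2/n$ and $\sum_jw_j^2\ge1/n$. If $n\ge2$ then $T\ge kn/2$, so it suffices to bound $n$ from below.

Given a distribution $p$ on $[d]$, draw $x_1,\dots,x_n\sim p$ independently, and put every system of block $j$ in the state $|x_j\rangle$. The resulting state $\varrho_p$ is $k$-dependent and has average marginal $\diag(p)$. It is also a mixture of product states with average marginal $\diag(\hat p)$, where $\hat p=\sum_jw_je_{x_j}$. Consequently,
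\begin{equation}\label{eq:principle}
\text{if $\diag(p)$ must be accepted, then }\Pr[\diag(\hat p)\text{ must be rejected}]\le1/99.
\end{equation}

We use two elementary inequalities. The first is the Paley--Zygmund inequality $\Pr[W>\frac12\E W]\ge(\E W)^2/(4\E W^2)$ for $W\ge0$. For the second, let $Y_j$ be independent mean-zero vectors in a real Hilbert space with $|Y_j|^2\le h$, and let $W=|\sum_jY_j|^2$. Expanding the square gives
\begin{equation}\label{eq:fourth}
\E W^2\le3(\E W)^2+h\E W.
\end{equation}

\paragraph{Trace distance.}
Let $p$ be uniform. If $n\le d/2$, then $\hat p$ is always at distance at least $\frac12$ from $p$, contradicting \eqref{eq:principle}. So $n>d/2$. Each $y_i=\hat p_i-1/d$ has variance $v\ge1/(2dn)$. By \eqref{eq:fourth}, $\E y_i^4\le3v^2+4v/n^2\le19v^2$. H\"older's inequality then gives $\E|y_i|\ge\sqrt{v/19}$. Also $\E(\sum_i|y_i|)^2\le d^2v$. By Paley--Zygmund, with probability at least $1/76$,
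\[
\tfrac12\sum_i|y_i|>\tfrac14d\sqrt{v/19}\ge\sqrt{d/(608n)}.
\]
So \eqref{eq:principle} forces $n\ge d/(608\eps^2)$. For $\eps\le\eps_0$, this gives $T=\Omega(kd/\eps^2)$.

\paragraph{The $\chi^2$-divergence.}
Let $\sigma=\diag(q)$, $R=\sum_i1/q_i\ge d^2$, and $\gamma=q_d=\min_iq_i\le\frac12$. Use the norm $|y|^2=\sum_iy_i^2/q_i$, so that $\Dchi(\diag(p)\|\sigma)=|p-q|^2$.

First take $p=(1-\eta)q+\eta e_d$ with $\eta=2\sqrt{\theta\gamma}$. Then $|p-q|^2=\eta^2(1/\gamma-1)\ge2\theta$, so the algorithm distinguishes $\varrho_p$ from $\varrho_q$. Their trace distance is at most $n\eta$, so $n\eta\ge.98$. Hence
\begin{equation}\label{eq:twopoint}
1/(n^2\gamma)\le5\theta.
\end{equation}

Next take $p=(1-\eta)q+\eta(\frac1d,\dots,\frac1d)$ with $\eta=\frac d2\sqrt{\theta/R}\le\frac12$. Then $|p-q|^2\le\theta/4$, so $\diag(p)$ must be accepted. Also
\[
b:=\sum_ip_i/q_i=(1-\eta)d+\eta R/d\ge\max\bigl\{d,\ \tfrac12(d+\sqrt{\theta R})\bigr\}.
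\]
Let $Y_j=w_j(e_{x_j}-p)$ and $W=|\hat p-p|^2$. We have
\[
\E W=(b-1-|p-q|^2)\sum_jw_j^2\ge\frac b{4n},\qquad|Y_j|^2\le\frac{16}{n^2\gamma}\le80\theta,
\]
where the last step uses \eqref{eq:twopoint}. Suppose $\E W\ge80\theta$. By \eqref{eq:fourth} and Paley--Zygmund, $W>40\theta$ with probability at least $1/16$. In that event $|\hat p-q|^2>\theta$, contradicting \eqref{eq:principle}. Therefore
\[
n>\frac b{320\theta}\ge\frac1{640}\Bigl(\frac d\theta+\sqrt{\frac R\theta}\Bigr)>1.
\]
This completes the proof of Theorem~\ref{thm:chi}. \qed

\subsection{An exceptional subset}\label{sec:subset}

Now $\sigma=\Id/d$, and the algorithm is correct on inputs that are product outside $m\ge1$ systems. The term $d/\eps^2$ is the case $k=1$ above. Call a random set $S\subseteq[T]$ \emph{$\eta$-random} if it contains each index independently with probability $\eta$.

\paragraph{The term $m/\eps$.}
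Let $\eta=3\eps$, let $x$ be uniform in $[d]$, and put $\rho_x=(1-\eta)\Id/d+\eta|x\rangle\langle x|$. Every $\rho_x^{\otimes T}$ must be rejected. On the other hand, for $\eta$-random $S$,
\[
\E_x[\rho_x^{\otimes T}]=\E_S\Bigl[\E_x\bigl[|x\rangle\langle x|^{\otimes S}\bigr]\otimes(\Id/d)^{\otimes([T]\setminus S)}\Bigr].
\]
The state in the outer brackets must be accepted when $|S|\le m$. If $m\ge2\eta T$, this happens with probability at least $\frac12$, a contradiction. So $T>m/(6\eps)$.

\paragraph{The term $(md/\eps^2)^{2/3}$.}
We will use the exceptional systems to steer the growth of the Young diagram, so that the input looks like a mixture of far iid states. The far states come from the induced ensemble \cite{ZS01}: $\rho=XX^\dagger/\Tr[XX^\dagger]$, where $X$ is a $d\times N$ matrix of independent standard complex Gaussians.

\begin{lemma}\label{lem:wishart}
There is a constant $c_0>0$ such that, for $N\gg d$,
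\[
\E[1/d-\lambda_{\min}(\rho)]=O(1/\sqrt{dN}),\qquad\Pr\bigl[\Dtr(\rho,\Id/d)>c_0\sqrt{d/N}\bigr]\ge\tfrac12.
\]
\end{lemma}

\begin{proof}
We use a standard estimate (see \cite{Ver12}): for $a\le b$, the singular values of an $a\times b$ Gaussian matrix lie in $\sqrt b\pm O(\sqrt a+u)$, except with probability $2e^{-u^2}$.

Since $\Tr[XX^\dagger]$ is independent of $\rho$, we have $\E\lambda_{\min}(\rho)=\E[s_{\min}(X)^2]/(dN)\ge(\sqrt N-O(\sqrt d))^2/(dN)$. This gives the first claim.

For the second, split the rows of $X$ into blocks $X_1,X_2$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Then $X_1X_2^\dagger=(X_1X_1^\dagger)^{1/2}Y$, where $Y$ is a standard Gaussian $\lfloor d/2\rfloor\times\lceil d/2\rceil$ matrix. Keeping only this off-diagonal block of $\rho-\Id/d$, and using $\|Y\|_1\ge\|Y\|_2^2/\|Y\|$, we get
\[
\|\rho-\Id/d\|_1\ge\frac{s_{\min}(X_1)\,\|Y\|_2^2}{\|Y\|\,\Tr[XX^\dagger]}.
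\]
With suitable constants, each of the bounds $s_{\min}(X_1)=\Omega(\sqrt N)$, $\|Y\|_2^2=\Omega(d^2)$, $\|Y\|=O(\sqrt d)$, and $\Tr[XX^\dagger]=O(dN)$ holds with probability at least $.9$. A union bound finishes the proof.
\end{proof}

Set $N=\lfloor c_0^2d/\eps^2\rfloor$, so that $N\gg d$ when $\eps_0$ is small. By the lemma, the algorithm accepts $\varrho^\star=\E[\rho^{\otimes T}]$ with probability at most $.51$.

If $T>dN$, then $T=T^{1/3}T^{2/3}>(dN)^{1/3}(m/6\eps)^{2/3}=\Omega((md/\eps^2)^{2/3})$, and we are done. So assume $T\le dN$. We will show:

\begin{proposition}\label{prop:thin}
There is a constant $K$ for which the following holds, with $\eta=K\sqrt T/N$. For each $S\subseteq[T]$ there is a state $\varrho^S$ whose one-system marginals are all $\Id/d$, and for which $\Tr_S\varrho^S$ is maximally mixed. For $\eta$-random $S$, these states satisfy $\Dtr(\E_S[\varrho^S],\varrho^\star)\le.1$.
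\end{proposition}

Here $\eta\le K\sqrt{d/N}<1$ when $\eps_0$ is small. The proposition finishes the lower bound. If $m\ge10\eta T$, then $|S|\le m$ with probability at least $.9$. The algorithm would then accept $\varrho^\star$ with probability at least $.9\cdot.99-.1>.51$. So $m<10KT^{3/2}/N$, which means $T=\Omega((md/\eps^2)^{2/3})$.

\begin{proof}[Proof of Proposition~\ref{prop:thin}]
Take $\cR$ trivial. The state $\rho$ is a marginal of a Haar-random pure state on $\C^d\otimes\C^N$. The expected $T$th tensor power of that pure state is the normalized symmetrizer. Tracing out $(\C^N)^{\otimes T}$ and using Jucys's identity $\sum_{\pi}N^{\mathrm{cycles}(\pi)}\pi=\prod_t(N+J_t)$ \cite{Juc74}, we get
\begin{equation}\label{eq:product}
\varrho^\star=\prod_{t=1}^T\frac{N+J_t}{dN+t-1}.
\end{equation}

\emph{Two growth chains.} A \emph{path} $P$ is a possible sequence of values of $\lambda^{(0)},\dots,\lambda^{(t)}$. By Pieri's rule, its joint eigenspace is a single copy of $V_\lambda$, where $\lambda$ is its endpoint. Let $\omega_P$ be the maximally mixed state on this space, and let $P+i$ be $P$ extended by a box in row $i$. Each $\omega_P$ is $\mathrm U(d)$-invariant, so its one-system marginals are $\Id/d$. Moreover,
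\begin{equation}\label{eq:paths}
\Tr_{t+1}\omega_{P+i}=\omega_P,\qquad\omega_P\otimes\frac\Id d=\sum_iu(i|\lambda)\,\omega_{P+i},\qquad u(i|\lambda)=\frac{\dim V_{\lambda+e_i}}{d\dim V_\lambda}.
\end{equation}
The first identity holds by Schur's lemma, since the partial trace is invariant and supported on the irreducible space of $P$. The second is Pieri's rule, with $u(i|\lambda)=0$ if no box can be added in row $i$.

Thus the maximally mixed state is $\E[\omega_P]$ for the chain with kernel $u$. By \eqref{eq:content} and \eqref{eq:product}, $\varrho^\star$ is $\E[\omega_P]$ for the chain with kernel
\[
w(i|\lambda)=u(i|\lambda)\,\frac{N+\lambda_i+1-i}{N+|\lambda|/d},
\]
where $|\lambda|$ is the number of boxes. These numbers sum to $1$, because $J_{t+1}$ has mean $t/d$ in $\omega_P\otimes\Id/d$.

\emph{Comparing the kernels.} Call $\lambda$ \emph{good} if $(|\lambda|/d-\lambda_d)+\ell(\lambda)\le K\sqrt T$. A box can be added only in a row $i\le\ell(\lambda)+1$, and then $\lambda_i+1-i\ge\lambda_d-\ell(\lambda)$. So
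\begin{equation}\label{eq:minorize}
w(\cdot|\lambda)\ge(1-\eta)\,u(\cdot|\lambda)\quad\text{for good }\lambda.
\end{equation}

We claim that for a large constant $K$, the $w$-chain stays good up to time $T$ with probability at least $.9$. Its endpoint has the law of $\lambda^{(T)}$ in $\varrho^\star$, which is a mixture of the laws $\mathrm{SW}(\alpha)$. The number of rows never decreases, so Fact~\ref{fact:SW}(c) bounds it by $K\sqrt T/2$ at all times, with probability at least $.95$.

For the other term, recall Weyl's formula $\dim V_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}$. It shows that $u(d|\lambda)\le1/d$. Since $\lambda_d+1-d\le|\lambda|/d$, also $w(d|\lambda)\le1/d$. Hence $t/d-\lambda_d^{(t)}$ is a nonnegative submartingale. By Fact~\ref{fact:SW}(b) and Lemma~\ref{lem:wishart}, its mean at time $T$ is $O(\sqrt T+T/\sqrt{dN})=O(\sqrt T)$. Doob's maximal inequality bounds it by $K\sqrt T/2$ at all times, with probability at least $.95$. This proves the claim.

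\emph{The states $\varrho^S$.} Define $v=(w-(1-\eta)u)/\eta$ at good diagrams, and $v=u$ elsewhere. By \eqref{eq:minorize}, this is a probability kernel. Let $\varrho^S=\E[\omega_P]$, where $P$ is grown using $v$ at times in $S$ and $u$ at all other times.

By \eqref{eq:paths}, a step outside $S$ tensors the current state with $\Id/d$. A step in $S$ appends a system without changing the joint marginal of the earlier ones. By induction on time, $\Tr_S\varrho^S$ is maximally mixed.

Finally, averaging over $\eta$-random $S$ gives the chain with kernel $(1-\eta)u+\eta v$, which equals $w$ at every good diagram. It can therefore be coupled to agree with the $w$-chain with probability at least $.9$. This gives the trace-distance bound.
\end{proof}

This completes the proofs of Theorems~\ref{thm:subset} and~\ref{thm:main}.

\subsection{Total correlation}\label{sec:entropy}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
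The quantum Marton inequality \cite[Thm.~2]{DMTL21} states that $W_1(\varrho,\omega)\le\sqrt{T\,D(\varrho\|\omega)/2}$ for product $\omega$, with relative entropy in nats. So the input is a $(1,\sqrt{TI/2})$-source, and \eqref{eq:error} gives the upper bound.

For the lower bound, we already have $T=\Omega(d/\eps^2)$. The state $\varrho^\star$ has marginals $\Id/d$, but it is accepted with probability at most $.51$. Its total correlation must therefore exceed $I$. Formula \eqref{eq:product} holds for every $T$, and
\[
\E_{\varrho^\star}[J_t]=(t-1)\E\Tr[\rho^2]=(t-1)\frac{d+N}{dN+1}\le(t-1)\Bigl(\frac1N+\frac1d\Bigr).
\]
Using $\ln z\le z-1$, we conclude that
\[
I<\sum_t\E_{\varrho^\star}\Bigl[\ln\frac{d(N+J_t)}{dN+t-1}\Bigr]\le\frac dN\sum_t\frac{t-1}{dN+t-1}\le\min\Bigl\{\frac{T^2}{N^2},\frac{Td}N\Bigr\}.
\]
Since $N=\Theta(d/\eps^2)$, this gives $T=\Omega((d\sqrt I+I)/\eps^2)$.
\end{proof}

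\end{document}
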